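# Fractional Global Routing with Few Wire Types in Polylogarithmic Parallel Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a randomized parallel approximation algorithm for fractional global routing with spacing-dependent costs and any number of cost bounds. Every net may use any Steiner tree, and the instance size, the integer data and $1/\epsilon$ are bounded by $n$. Suppose that the nets form $\tau$ wire types, such that within a type the widths and costs on any one edge agree up to a factor $\rho$. Then the algorithm takes time $(\tau\rho\log n/\epsilon)^{O(1)}$ on $n^{O(1)}$ processors with real arithmetic, including all Steiner tree computations. It is $(1+\epsilon)$-optimal if every net has $O(\log n)$ pins, and $(2+\epsilon)$-optimal if there are also larger nets whose pins are single vertices. Neither the lengths of the routes nor the number of nets competing for an edge need to be small.

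**Keywords:** global routing, parallel algorithms, resource sharing, Steiner tree packing

## 1. INTRODUCTION

A global router assigns a Steiner tree to every net of a chip, subject to edge capacities and to bounds on costs such as critical area or capacitance. Extra space around a wire lowers these costs but uses capacity. The usual approach is to approximate a linear programming relaxation and round the result. Since a chip has millions of nets, one would like to route them all at the same time.

Albrecht [1] adapted the multiplicative price updates of Garg and Könemann [7] to global routing, and Vygen [20] added spacing and cost bounds. Müller [16] parallelized this algorithm by freezing the prices during each *phase*, in which all nets are routed. His main theorem states that $O(\log n/\epsilon^2)$ phases give a $(1+\epsilon)$-optimal fractional solution.

That statement needs a bound on the overload that one phase can cause, and no such bound is among its hypotheses. Take $h$ identical two-pin nets of unit width, whose pins are joined by $h$ disjoint two-edge paths of unit capacity. With frozen prices and consistent tie-breaking, all nets choose the same path in each phase. After $t$ phases the congestion is at least $h/t$, while the optimum is 1.

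Later algorithms avoid this difficulty by updating prices more often. Müller, Radke and Vygen [17] and Blankenburg [4] need a number of oracle calls that is nearly linear in the number of nets and constraints. Neither obtains polylogarithmic parallel time. Indeed, Grigoriadis and Khachiyan [8] showed that price-directive decomposition with unrestricted blocks needs a number of coordination steps linear in the number of constraints. Parallel solvers for positive linear programs [15, 5] take the matrix explicitly, whereas our program has exponentially many columns. For multicommodity flows, Awerbuch, Khandekar and Rao [2] need a number of rounds that grows polynomially with the number of edges on a path.

The closest result is due to Haeupler, Jiang, Long, Saranurak and Wang [9]. They approximate undirected minimum cost multicommodity flow with polynomially bounded data in parallel time $n^{o(1)}$, for $\epsilon\ge 1/\mathrm{polylog}\,n$. In our terms, this covers two-pin nets of one wire type with one cost bound and no spacing.

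We obtain parallel time $(\tau\rho\log n/\epsilon)^{O(1)}$ for the linear program of [16] with unrestricted Steiner trees, polynomially bounded integer data, and $\tau$ wire types of spread $\rho$. For polylogarithmic $\tau$, $\rho$ and $1/\epsilon$, both the number of phases and the entire running time are polylogarithmic. The ratio is $1+\epsilon$ for nets with $O(\log n)$ pins, which is the range in which the exact Steiner tree oracle suggested in [16] is polynomial. With larger nets whose pins are single vertices, the ratio is $2+\epsilon$. Some loss is to be expected there, because the problem then contains the APX-hard Steiner tree problem [3].

Compared with [9], we handle Steiner trees, spacing and many cost bounds, and we reduce the time from subpolynomial to polylogarithmic. However, our total work is a large polynomial, while theirs is almost linear per commodity, and they also allow vertex capacities.

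As in [9], we first find routings of nearly minimum price and bounded overload, and then average them by multiplicative weights [19]. The new ingredient is the way these routings are found. We draw trees from a smoothed dynamic program, put tolls on congested parts of the graph, and replace the affected pieces of each tree by detours. The expected length of the detours is charged to the increase of the smoothed optimum, which can be large only a few times.

Section 2 defines the problem. Section 3 presents the algorithm and derives the main result, Theorem 4, from a routing lemma. Section 4 constructs the detours, and section 5 uses them to prove the lemma.

## 2. THE GLOBAL ROUTING PROBLEM

We use the model of [16]. Let $G=(V,E)$ be a connected simple undirected graph with capacities $u(e)$, and let $\mathcal N$ be a nonempty set of nets. A net has at least two *pins*, which are disjoint nonempty subsets of $V$. The set $\mathcal Y_N$ consists of all connected subgraphs that meet every pin of $N$.

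On an edge $e$, net $N$ has width $w_{e,N}$ and cost $c^{\max}_{e,N}$. Extra space of up to $s_{e,N}$ reduces the cost linearly to $c^{\min}_{e,N}$. We are also given a family $\mathcal M$ of sets of nets with $\mathcal N\in\mathcal M$, weights $\sigma(M,N)$ for $N\in M\in\mathcal M$, and a bound $u(M)$ on the weighted cost of each $M$. The elements of $\mathcal R:=E\cup\mathcal M$ are called *resources*.

All data are positive integers, except that $s_{e,N}$ may be zero. Let $\epsilon_0\in(0,1]$ be the desired accuracy. Let $n\ge16$ be an integer that bounds all data as well as $|V|$, $|\mathcal N|$, $|\mathcal R|$ and $1/\epsilon_0$.

A net is *small* if it has at most $k:=\lfloor\log_2 n\rfloor$ pins, and *large* otherwise. We assume that the pins of large nets are single vertices. Replacing $n$ by a constant power makes all nets with $O(\log n)$ pins small.

A set of nets is a *wire type of spread $\rho$* if
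$$w_{e,N}+s_{e,N}\le\rho\,w_{e,N'}\qquad\text{and}\qquad c^{\max}_{e,N}\le\rho\,c^{\min}_{e,N'}$$
for all edges $e$ and all $N,N'$ in the set. This compares nets only on the same edge. It does not restrict capacities, edge lengths or differences between routing planes. We are given a partition of $\mathcal N$ into $\tau$ wire types of spread $\rho$, and may assume $\rho\le2n$. For a given type, $\bar w_e$ and $\bar c_e$ denote the minima of $w_{e,N}$ and $c^{\min}_{e,N}$ over its nets.

Our machine is a PRAM on which real arithmetic, exponentials, logarithms, rounding and drawing a random real take unit time. All procedures use $n^{O(1)}$ processors. *With high probability* means with failure probability at most $n^{-c}$, for any prescribed constant $c$. Subroutines are called polynomially often, so we may assume that all calls succeed. A number is *moderate* if it lies between $n^{-O(1)}$ and $n^{O(1)}$.

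## 3. FRACTIONAL GLOBAL ROUTING

### 3.1 LP Formulation

Write $x_{e,N}:=\sum_{Y\in\mathcal Y_N:\,e\in E(Y)}x_{N,Y}$. The relaxation in [16] is
$$
\begin{aligned}
\min\ \lambda\quad\text{s.t.}\quad
&\sum_{Y\in\mathcal Y_N}x_{N,Y}=1 &&(N\in\mathcal N)\\
&\sum_{N\in\mathcal N}\big(w_{e,N}x_{e,N}+s_{e,N}y_{e,N}\big)\le\lambda u(e)&&(e\in E)\\
&\sum_{N\in M}\sigma(M,N)\sum_{e\in E}\big(c^{\max}_{e,N}(x_{e,N}-y_{e,N})+c^{\min}_{e,N}y_{e,N}\big)\le\lambda u(M)&&(M\in\mathcal M)\\
&x_{N,Y}\ge0,\qquad 0\le y_{e,N}\le x_{e,N}.
\end{aligned}\tag{1}
$$
Its optimum $\lambda^*$ lies in $[1/n,n^4]$. The *load* of a resource $r$ is the left-hand side of its constraint divided by $u(r)$.

For prices $p\in\mathbb R_+^{\mathcal R}$, put $|p|:=\sum_r u(r)p_r$ and $\gamma_N:=\sum_{M\ni N}\sigma(M,N)p_M$. Define edge lengths
$$\psi_N(e):=\min\big\{\gamma_Nc^{\max}_{e,N}+p_ew_{e,N},\ \ \gamma_Nc^{\min}_{e,N}+p_e(w_{e,N}+s_{e,N})\big\},\tag{2}$$
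and let $\mathrm{opt}_N(p)$ be the minimum $\psi_N$-length of a member of $\mathcal Y_N$.

**LEMMA 1** ([16, Lemma 1]). $\sum_N\mathrm{opt}_N(p)\le\lambda^*|p|$.

**PROOF.** Take an optimum solution, multiply each resource constraint by its price, and add. Net $N$ contributes at least $\sum_e x_{e,N}\psi_N(e)\ge\mathrm{opt}_N(p)$ to the left-hand side. □

### 3.2 Routing with Tolls

Our main subroutine receives many connection requests and a length bound. It serves each request almost within the bound, or makes it too expensive by adding *tolls* to the edge lengths. Tolls play the role of the moving cuts in [10, 9]. We write $b\cdot\pi$ for $\sum_e b_e\pi_e$.

**LEMMA 2.** *Let integer capacities $b_e\ge1$, lengths $\ell_e>0$, a bound $L>0$, numbers $\epsilon,\delta\in(0,1]$ and a set $I$ of requests be given. Request $i$ consists of between 2 and $k$ pins and a length function $\psi_i$ with $\ell\le\psi_i\le2\rho\ell$. Suppose that $|I|$ and all these numbers are moderate.*

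*For some $B=(\rho\log n/(\epsilon\delta))^{O(1)}$, one can find in time $B$, with high probability, tolls $\pi\in\mathbb R_+^E$, a set of served requests, and for each served request $i$ a connected subgraph $Y_i$ meeting its pins, such that:*

*(a) $b\cdot\pi\le\delta L|I|$.*

*(b) If $i$ is served, then $\psi_i(Y_i)\le(1+\epsilon)L$. Otherwise every connected subgraph meeting its pins has $(\psi_i+\pi)$-length greater than $L$.*

*(c) Every edge $e$ belongs to at most $Bb_e$ of the subgraphs $Y_i$.*

The proof occupies sections 4 and 5.

### 3.3 The Parallel Algorithm

Put $\epsilon:=\epsilon_0/20$ and $Q:=n^2$. For now, suppose that we know a number $\hat\lambda\in[\lambda^*,2\lambda^*]$. The parameters $\delta$ and $W$ are fixed in the proof of Lemma 3, and $t:=\lceil W\ln n/\epsilon^2\rceil$.

**Algorithm**

① Set $a_r:=0$ for $r\in\mathcal R$.

② Perform $t$ phases, each as follows.

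- Let $q$ be the probability vector on $\mathcal R$ with $q_r$ proportional to $\exp(\epsilon a_r/(W\hat\lambda))$.
- Set $p_r:=\big((1-\epsilon)q_r+\epsilon/|\mathcal R|\big)/u(r)$.
- Call RouteNets$(p)$, and add the loads $f_r$ of its solution to $a_r$.

③ Return the average of the $t$ solutions.

RouteNets works on a private copy of $p$, which it only increases. The quantities $\gamma_N$ and $\psi_N$ always refer to the current prices. Each net is replaced by $Q$ *copies* of weight $1/Q$. Large nets are connected as in the spanning tree heuristic [14], using Borůvka's merging steps.

A copy of a small net is *finished* once it has a subgraph. A copy of a large net maintains a partition of its pins into *groups*, initially singletons, and is finished once one group remains. For the current bound $L$, a group is *live* if its $\psi_N$-distance to another group of the same copy is at most $L$.

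**Procedure RouteNets$(p)$.** For each $L=(1+\epsilon)^j\epsilon/n^2\le4\hat\lambda$, $j=0,1,\dots$, perform a *stage*. A stage consists of $k$ *rounds*, each with four steps.

1. Every unfinished copy of a small net issues a request with its pins. Every live group issues a request with two pins: the group itself, and the union of the other live groups of its copy. Let $z_N$ be $L/Q$ times the number of requests from copies of $N$.

2. While some $M\in\mathcal M$ violates
$$\sum_{N\in M}\sigma(M,N)\,z_N/\gamma_N\le\hat\lambda\,u(M)/\delta,\tag{3}$$
double $p_M$ for all such $M$ simultaneously.

3. Divide the requests into *classes* by wire type and by $\bar\gamma:=2^{\lfloor\log_2\gamma_N\rfloor}$. Apply Lemma 2 to all classes in parallel, with
$$\psi_i:=\psi_N,\qquad \ell_e:=\bar\gamma\,\bar c_e+p_e\bar w_e,\qquad b_e:=\lceil Q\hat\lambda u(e)/\bar w_e\rceil .$$
Give each edge of a returned subgraph the spacing that attains the minimum in (2). Then, for every class, add $\pi_e/\bar w_e$ to $p_e$.

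4. A served copy of a small net keeps its subgraph. In a copy of a large net, each served request links two live groups. Keep the subgraphs of a spanning forest of these links, and merge the groups accordingly.

At the end, each copy receives the union of its kept subgraphs. An edge that occurs several times retains one of its spacings, which can only reduce the loads.

Let $\alpha:=1$ if all nets are small, and $\alpha:=2$ otherwise.

**LEMMA 3.** *Suppose that $|p|=1$ and $u(r)p_r\ge\epsilon/n$ for all $r$. For some $W=(\tau\rho\log n/\epsilon)^{O(1)}$, RouteNets$(p)$ with high probability finishes all copies in time $W$, and its loads satisfy*
$$\max_r f_r\le W\hat\lambda\qquad\text{and}\qquad\sum_r u(r)p_rf_r\le\alpha(1+\epsilon)^3\lambda^*,$$
*where $p$ denotes the initial prices.*

**PROOF.** The total number of rounds is $R_0=O(\log^2n/\epsilon)$. Put
$$\delta:=\frac{\epsilon}{16R_0\,(2+\log_2(n/\epsilon))}.$$
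The definition of a wire type gives $\ell\le\psi_N\le2\rho\ell$ in step 3. Since $w_{e,N}\ge\bar w_e$, this step increases $\psi_N$ by at least the tolls of the class of $N$.

*Invariant.* After stage $L$, every unfinished copy of a small net has $\mathrm{opt}_N>L$, and any two groups of a copy of a large net have distance greater than $L$. Since all initial edge lengths are at least $\epsilon/n^2$, this also holds before the first stage for $L=\epsilon/((1+\epsilon)n^2)$.

For small nets the invariant follows from Lemma 2(b). For large nets, consider a group that is live after a round. It contains an old group $C$ whose distance to some other old group is still at most $L$. Both were live at the beginning of the round, so the request of $C$ was served, by (b). Thus every new live group contains at least two old live groups. After $k$ rounds a copy has fewer than two live groups, and hence none.

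*Prices.* We show by induction over the rounds that $|p|\le1+\epsilon$. During stage $L$, an unfinished copy of a small net has $\mathrm{opt}_N\ge L/2$. If a copy of a large net has $c\ge2$ groups, a minimum spanning tree on its pins in the distance graph has length at least $(c-1)L/2$. Such a tree has length at most $2\,\mathrm{opt}_N$ [14], so $\mathrm{opt}_N\ge cL/8$. In both cases $z_N\le8\,\mathrm{opt}_N$, and Lemma 1 gives
$$\sum_N z_N\le16\hat\lambda.\tag{4}$$

One doubling pass in step 2 increases $|p|$ by
$$\sum_{M\text{ violated}}u(M)p_M\le\frac{\delta}{\hat\lambda}\sum_{M}p_M\sum_{N\in M}\frac{\sigma(M,N)z_N}{\gamma_N}=\frac\delta{\hat\lambda}\sum_Nz_N\le16\delta .$$
In particular, a violated $M$ has $u(M)p_M\le1$. The left-hand side of (3) never increases during step 2, so a set that is doubled in the last pass is doubled in every pass. Hence there are at most $1+\log_2(n/\epsilon)$ passes.

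In step 3, a class increases $|p|$ by at most $b\cdot\pi/(Q\hat\lambda)$. By Lemma 2(a) and (4), all classes together increase it by at most $16\delta$. The choice of $\delta$ completes the induction.

It follows that $\gamma_N\in[\epsilon/n^2,2n]$. So there are $O(\tau\log n)$ classes, and all inputs to Lemma 2 are moderate. The last stage has $L>2\hat\lambda\ge\mathrm{opt}_N$, so by the invariant all copies are finished.

*Loads.* Since $Q\hat\lambda u(e)/\bar w_e\ge1$, one class in one round uses at most $Bb_e\rho\bar w_e/Q\le2B\rho\hat\lambda u(e)$ of the capacity of $e$. A subgraph returned for net $N$ has cost at most $\psi_N(Y_i)/\gamma_N\le2L/\gamma_N$. By (3), one round therefore adds at most $2\hat\lambda/\delta$ to the load of any $M$. Summing over the $R_0$ rounds gives the load bound for a $W$ of the stated order. We take $W$ large enough to bound the running time as well.

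*Total price.* Let $p'$ be the final prices. A subgraph kept in stage $L$ has price at most $(1+\epsilon)L$ under the initial prices. For a small net this is at most $(1+\epsilon)^2\mathrm{opt}_N(p')$, by the invariant.

For a copy of a large net with $c$ pins, let $L_1\le\dots\le L_{c-1}$ be the stages of its kept subgraphs. At the beginning of stage $L_j$ there are at least $c-j+1$ groups, with mutual distances greater than $L_j/(1+\epsilon)$. A minimum spanning tree on the pins under $p'$ therefore has at least $c-j$ edges longer than this, and its $j$-th shortest edge is one of them. Summing over $j$, the copy has price at most $(1+\epsilon)^2$ times the length of that tree, hence at most $2(1+\epsilon)^2\mathrm{opt}_N(p')$.

Now sum over all copies with weight $1/Q$, and apply Lemma 1 with $|p'|\le1+\epsilon$. □

We can now prove the main result.

**THEOREM 4.** *For an instance as in section 2 with $\tau$ wire types of spread $\rho$, one can compute in time $(\tau\rho\log n/\epsilon_0)^{O(1)}$ on $n^{O(1)}$ processors, with high probability, a feasible solution of (1) with*

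- *$\lambda\le(1+\epsilon_0)\lambda^*$ if every net has at most $\log_2n$ pins;*
- *$\lambda\le(2+\epsilon_0)\lambda^*$ if there are also larger nets, whose pins are single vertices.*

**PROOF.** Let $\Phi:=\sum_r\exp(\epsilon a_r/(W\hat\lambda))$. Initially $\Phi\le n$. We have $\exp(x)\le1+(1+\epsilon)x$ for $0\le x\le\epsilon$, and $(1-\epsilon)q_r\le u(r)p_r$. By Lemma 3, one phase therefore multiplies $\Phi$ by at most
$$1+\frac{(1+\epsilon)\epsilon}{W\hat\lambda}\sum_rq_rf_r\le\exp\left(\frac{\epsilon}{W\hat\lambda}\cdot\frac{\alpha(1+\epsilon)^4\lambda^*}{1-\epsilon}\right).$$
After $t$ phases, every resource satisfies
$$\frac{a_r}{t}\le\frac{\alpha(1+\epsilon)^4}{1-\epsilon}\lambda^*+\frac{W\hat\lambda\ln n}{\epsilon t}\le\big(\alpha(1+6\epsilon)+2\epsilon\big)\lambda^*\le(\alpha+\epsilon_0)\lambda^* .$$

To dispense with knowing $\hat\lambda$, run the algorithm in parallel for all values $2^j/n\le2n^4$, $j\ge0$. Stop any run that exceeds the time or processor bound, and return the completed solution with the smallest maximum load. □

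The solution is an explicit list of weighted subgraphs with spacings. The randomized rounding of [16, section 4] can be applied to it for all nets in parallel.

## 4. PATHS WITH POLYLOGARITHMIC DETOUR

We first prove a weak form of Lemma 2, in which requests are pairs of vertices and paths may be too long by a polylogarithmic factor. The proof adapts the cut-matching game of Khandekar, Rao and Vazirani [13], with an entropy potential as in [12].

We use the following known result: a minimum weight perfect matching with polynomially bounded integer weights can be found, with high probability, in polylogarithmic time on polynomially many processors [11, 18]. By the standard reduction that splits arcs into unit arcs, the same holds for an integral minimum cost flow with polynomially bounded integer capacities and costs. Optimum dual potentials are then obtained from shortest paths in the residual network, and a path decomposition by pointer jumping.

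**LEMMA 5.** *Let $b,\ell,L,\delta$ be as in Lemma 2, and let $H$ be a list of $n^{O(1)}$ vertex pairs. There is an $S=\log^{O(1)}n$, independent of $\delta$, such that the following can be found in time $\log^{O(1)}n$ with high probability:*

- *tolls $\pi\ge0$ with $b\cdot\pi\le\delta L|H|$;*
- *a path of $\ell$-length at most $SL$ for every pair of $(\ell+\pi)$-distance at most $L$, such that each edge $e$ lies on at most $Sb_e/\delta$ of these paths.*

**PROOF.** Ignore edges longer than $L$. Round the other lengths up to multiples of $L/|V|$ and call the result $\hat\ell$. This adds at most $L$ to the length of any path.

We perform $Z=\Theta(R\log n)$ *epochs* of $R=\Theta(\log^2n)$ steps each, with sufficiently large constants, and put $K:=\lceil3RZ/\delta\rceil$. A pair is removed at the end of an epoch if it has received a path or if the accumulated tolls have raised its distance above $L$.

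Consider an epoch that starts with $h$ pairs. Create a *token* for each of their $2h$ endpoints. Each token $a$ carries a probability distribution $\nu_a$ on the tokens, initially concentrated on $a$. Square roots of distributions are taken coordinatewise, and norms are Euclidean.

*One step.* Draw a standard Gaussian vector $\zeta\in\mathbb R^{2h}$. In each pair, the token with the larger value of $\langle\zeta,\sqrt{\nu_a}\rangle$ becomes a unit source and the other a unit sink. Ties are broken arbitrarily. Compute an integral minimum cost flow in the following network.

- Each edge $e$ gives two opposite arcs of capacity $Kb_e$ and cost $\hat\ell_e$.
- Uncapacitated arcs of cost 0 lead from each source to its vertex, and to each sink from its vertex.
- An uncapacitated *bypass* of cost $3L$ leads from the source of each pair to its sink.

The flow costs at most $3Lh$, and its paths define a perfect matching between sources and sinks. For every match $\{a,a'\}$, replace both $\nu_a$ and $\nu_{a'}$ by their average.

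Let $\phi$ be optimum potentials. Give each edge $e=\{x,y\}$ of the network the additional toll $\pi'_e:=\max\{0,|\phi(x)-\phi(y)|-\hat\ell_e\}$. By duality, the cost of the flow equals
$$\sum_{\text{pairs}}\big(\phi(\text{sink})-\phi(\text{source})\big)-K\,b\cdot\pi'.$$
The cost is nonnegative and each summand is at most $3L$. Hence $b\cdot\pi'\le3Lh/K$, and summing over all $RZ$ steps proves the toll bound.

If a bypass carries flow, its summand equals $3L$. Every path of the network between the two vertices of that pair then has $(\hat\ell+\pi')$-length at least $3L$. So the pair has $(\ell+\pi')$-distance greater than $L$ and will be removed.

*Mixing.* Let $D_j$ be the sum of $\|\sqrt{\nu_a}-\sqrt{\nu_{a'}}\|$ over the $h$ given pairs after $j$ steps. Let $E_j$ be the sum of $\|\sqrt{\nu_a}-\sqrt{\nu_{a'}}\|^2$ over the matches of step $j+1$, before averaging.

Averaging $\nu$ and $\nu'$ to $\bar\nu$ increases their total entropy by
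$$\mathrm{KL}(\nu\|\bar\nu)+\mathrm{KL}(\nu'\|\bar\nu)\ge\|\sqrt\nu-\sqrt{\bar\nu}\|^2+\|\sqrt{\nu'}-\sqrt{\bar\nu}\|^2\ge\tfrac12\|\sqrt\nu-\sqrt{\nu'}\|^2 .$$
The total entropy is at most $2h\ln(2h)$, so $\sum_jE_j\le4h\ln(2h)$.

Condition on the first $j$ steps. Let $\Gamma$ be the maximum of $|\langle\zeta,\sqrt{\nu_a}-\sqrt{\nu_{a'}}\rangle|/\|\sqrt{\nu_a}-\sqrt{\nu_{a'}}\|$ over all tokens with $\nu_a\neq\nu_{a'}$, or zero if there are none. As a maximum of $O(h^2)$ absolute values of standard Gaussians, it satisfies $\mathbb E\,\Gamma^2=O(\log n)$.

Now take the sum of $\langle\zeta,\sqrt{\nu_a}\rangle$ over the sources minus the sum over the sinks. Grouping the terms by the given pairs shows that its expectation is $\sqrt{2/\pi}\,D_j\ge D_j/2$. Grouping them by matches shows that it is at most $\Gamma\sqrt{hE_j}$. By Cauchy–Schwarz, $D_j^2\le O(h\log n)\,\mathbb E E_j$. Removing the conditioning gives
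$$\sum_{j<R}\mathbb ED_j^2=O(h^2\log^2n).$$
Thus $\mathbb E D_j\le h/4$ for a uniformly random $j\in\{0,\dots,R-1\}$.

*Connecting pairs.* After the $R$ steps, draw such a $j$. From each token start a walk that considers the matchings of steps $j,j-1,\dots,1$ in this order, and follows each with probability $1/2$. The endpoint of the walk from $a$ has the distribution $\nu_a$ reached after step $j$. Each transition matrix is doubly stochastic, so each match is traversed by at most one walk in expectation.

Independently for each pair $\{a,a'\}$, couple its two walks so that their endpoints agree with maximum probability. To do so, sample the endpoints first and then the walks conditional on them, using the stored distributions. The endpoints differ with probability
$$\tfrac12\|\nu_a-\nu_{a'}\|_1\le\|\sqrt{\nu_a}-\sqrt{\nu_{a'}}\|.$$

Call a match *bad* if it uses a bypass or if its path is longer than $12RL$. By the bound on the flow cost, the epoch has at most $h/4$ matches of the second kind. If $X$ pairs use their bypass during the epoch, there are at most $RX$ of the first kind.

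If the two walks of a pair end at the same token and use no bad match, they yield a path in $G$ of length at most $24R^2L$. We assign this path to the pair. The number $X'$ of such pairs satisfies
$$\mathbb EX'\ge h-h/4-h/4-R\,\mathbb EX .$$
At least $\max\{X,X'\}$ pairs are removed, which is at least $h/(2R+2)$ in expectation. After $Z$ epochs no pair remains, with high probability.

Given the flows of an epoch and $j$, the expected number of assigned paths through $e$ is at most $2RKb_e$. The pairs are sampled independently, so by Chernoff's bound this number is $O(RKb_e)$ with high probability. The total over all epochs is $O(R^2Z^2b_e/\delta)$, and $S=O(R^2Z^2)$ suffices. □

We need a version with fractional demands and individual length bounds.

**COROLLARY 6.** *Let $b,\ell,\delta$ be as above. Consider $n^{O(1)}$ entries $h$, each with two distinct vertices, a demand $D_h\in[0,n^{O(1)}]$ and a moderate radius $L_h$. Let $\Omega\ge\sum_hD_hL_h$ be moderate. In time $\log^{O(1)}n$, with high probability, one can find tolls with $b\cdot\pi\le\delta\Omega$ and lists of paths with the following properties.*

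- *Every entry whose $(\ell+\pi)$-distance $d_h$ is at most $L_h$ has a nonempty list of paths of $\ell$-length at most $2Sd_h$.*
- *If $P_h$ is uniform in this list, then $\sum_hD_h\Pr[e\in P_h]=O(Sb_e\log n/\delta)$ for every edge $e$, where the sum is over these entries.*

**PROOF.** Let $Q':=\lceil\sum_hL_h/\Omega\rceil$. For each of the $O(\log n)$ powers of two $L$ between $\min_e\ell_e$ and $2\max_hL_h$, apply Lemma 5 with capacities $Q'b$ and parameter $\delta/8$. Its input contains $\lfloor Q'D_h\rfloor+1$ copies of each entry with $L\le2L_h$. The sum $\pi$ of all resulting tolls satisfies
$$b\cdot\pi\le\frac\delta8\sum_h4L_h\Big(D_h+\frac1{Q'}\Big)\le\delta\Omega .$$

If $d_h\le L_h$, take the least power of two $L\ge d_h$. All copies of $h$ receive paths in the call for $L$, and these form its list. Each such path has weight at most $1/Q'$ in the sum to be bounded, so the load bound follows from Lemma 5. □

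## 5. NEAR-SHORTEST TREES

We now prove Lemma 2. Put
$$\xi:=\frac\epsilon{16},\quad d:=\lceil\log_2n\rceil,\quad m:=\Big\lceil\frac{2d\ln n}{\xi}\Big\rceil,\quad\eta:=\frac1{(m+1)d},\quad\theta:=\frac{\xi L}{3k\ln n},$$
and $\beta:=n^{1/m}(1+\eta)^{m+1}$. Then $n^{d/m}\le1+\xi$ and $\beta^d\le3$. With $S$ from Lemma 5, put
$$S':=8\rho S,\qquad\Lambda:=\frac{6S'}\eta,\qquad\kappa:=\min\Big\{\frac{\theta}{8L},\frac{\xi}{2\Lambda}\Big\}.$$

The procedure performs $T=\lceil2/\kappa\rceil+\Theta(\log n)$ *iterations*. Each computes tolls and then tries to serve requests. At its end, the tolls are added to $\ell$ and to all $\psi_i$. This preserves $\ell\le\psi_i\le2\rho\ell$, and the lengths remain moderate by the toll bound proved below.

In what follows, $\ell$ and $\psi_i$ are the lengths at the beginning of an iteration, and $\mathrm{opt}_i$ is the minimum length of a connection for request $i$. Only *open* requests take part: those that are unserved and have $\mathrm{opt}_i\le L$.

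### 5.1 A Smoothed Dynamic Program

Fix an open request $i$. We smooth the computation of distances by repeated squaring.

For $0\le j\le d$, a *gate* of level $j$ is a triple $(j,x,y)$ such that $x\ne y$ and some $x$-$y$ path has at most $2^j$ edges. A gate of level 0 is an edge $e$ and has *value* $\psi_i(e)$.

An *option* of a gate $g=(j,x,y)$ with $j\ge1$ is a vertex $z$ within $2^{j-1}$ edges of both $x$ and $y$. Its *children* are $(j-1,x,z)$ and $(j-1,z,y)$, where a triple with equal endpoints is omitted. The value $v_a$ of an option $a$ is the sum of the values of its children. Define
$$v_g:=\Big(\sum_a v_a^{-m}\Big)^{-1/m},\qquad q_a:=\frac{v_a^{-m-1}}{\sum_{a'}v_{a'}^{-m-1}},$$
with sums over the options of $g$.

We have $n^{-1/m}\min_av_a\le v_g\le\min_av_a$. By induction on the level,
$$v_g\ge\tfrac12\,\mathrm{dist}_{\psi_i}(x,y)\ \text{ at every level},\qquad v_g\le\mathrm{dist}_{\psi_i}(x,y)\ \text{ at level }d.\tag{5}$$

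When tolls are added to $\psi_i$, we denote the new values by $v'$ and put $\Delta:=v'-v\ge0$. The probabilities $q_a$ always refer to the old values.

**LEMMA 7.** *For every gate $g$ of positive level and all nonnegative tolls,*
$$\sum_aq_av_a\le n^{1/m}v_g\qquad\text{and}\qquad\sum_aq_a\min\{\Delta_a,\eta v_a\}\le\beta\Delta_g .$$

**PROOF.** Let $\partial_a:=\partial v_g/\partial v_a=(v_g/v_a)^{m+1}$. The numbers $(v_g/v_a)^m$ sum to 1. Hence $\sum_a\partial_av_a=v_g$, and by convexity $\sum_a\partial_a\ge n^{-1/m}$. It follows that $q_a\le n^{1/m}\partial_a$, which proves the first inequality.

For the second, raise all $v_a$ linearly by $\min\{\Delta_a,\eta v_a\}$. Along this segment the gate value does not decrease, so its derivative with respect to $v_a$ stays at least $(1+\eta)^{-m-1}\partial_a$. The gate value at the end is at most $v'_g$. Integrating gives the claim. □

On top of the gates we put the recursion of Dreyfus and Wagner [6]. For a nonempty set $\mathcal P$ of pins and a vertex $x$, define a *$(\mathcal P,x)$-skeleton* as follows.

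- If $\mathcal P$ consists of one pin, it is a pair $(x,y)$ with $y$ in that pin.
- Otherwise it consists of a pair $(x,y)$ with $y\in V$, a partition of $\mathcal P$ into nonempty sets $\mathcal P_1,\mathcal P_2$, a $(\mathcal P_1,y)$-skeleton and a $(\mathcal P_2,y)$-skeleton.

A *skeleton* of the request is one for all its pins and any $x$. It has fewer than $2k$ pairs, and there are at most $|V|^{2k}2^{k^2}\le n^{3k}$ skeletons. Joining each pair by a walk gives a connected subgraph that meets all pins. The minimum over all skeletons of the sum of the distances of the pairs is $\mathrm{opt}_i$ [6].

The *top gates* of a skeleton $A$ are the gates $(d,x,y)$ for its pairs with $x\neq y$. Let $v_A$ be the sum of their values, and put
$$F_i:=-\theta\ln\sum_A\exp(-v_A/\theta).$$
This quantity is nondecreasing in the edge lengths, and $-\xi L\le F_i\le\mathrm{opt}_i$ by (5).

A *draft* is drawn as follows. Choose $A$ with probability proportional to $\exp(-v_A/\theta)$. At each top gate choose an option according to $q$, and continue independently at its children, down to level 0. This joins every pair of $A$ by a walk. Let $X$ be the total $\psi_i$-length of these walks. Then always $X\ge\mathrm{opt}_i$ and $X\ge v_A$.

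The expectation of $v_A$ equals $F_i$ plus $\theta$ times the entropy of $A$, so it is at most $\mathrm{opt}_i+\xi L$. By Lemma 7, each level increases the expected total value by a factor of at most $n^{1/m}$. Therefore the options drawn on any one level have expected total value at most $2L$, and
$$\mathbb EX\le(1+\xi)(\mathrm{opt}_i+\xi L)\le\mathrm{opt}_i+3\xi L\le2L.\tag{6}$$

If tolls raise $F_i$ to $F_i'$, then
$$F_i'-F_i=-\theta\ln\mathbb E\exp(-\Delta_A/\theta)\ge\theta\,\mathbb E\big[1-\exp(-\Delta_A/\theta)\big]\ge\tfrac12\,\mathbb E\min\{\Delta_A,\theta\}.\tag{7}$$

Skeletons need not be enumerated. The sum defining $F_i$ factors along their recursive definition, which has $k$ levels and $O(3^k|V|^2)=n^{O(1)}$ terms. A bottom-up pass computes all values, as well as $\mathrm{opt}_i$. A top-down pass draws a draft, or computes the expected number of occurrences of every gate and option in a draft. Each pass takes polylogarithmic time.

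### 5.2 Tolls

The tolls of an iteration have two parts. Both are computed from expectations, before any draft is drawn.

**Crowded edges.** Let $\varphi_e$ be the expected number of occurrences of $e$ in the drafts of all open requests. Call $e$ *crowded* if $\varphi_e>8\rho Tb_e/\delta$, and give each crowded edge the toll $2\rho\ell_e$. By (6), $\sum_e\varphi_e\ell_e\le2L|I|$. So this part contributes at most $\delta L|I|/(2T)$ to $b\cdot\pi$.

**Detours.** For each open request, create the following entries for Corollary 6, with the endpoints of the respective gate as vertices.

- Each gate of level $d$ gives an entry of radius $6L$. Its demand is the expected number of occurrences of the gate in the draft.
- Each child of each option $a$ gives an entry of radius $4v_a$. Its demand is the expected number of times that $a$ is drawn.

Every occurrence of a gate in a draft thus belongs to one entry. The sum of demand times radius is at most
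$$(2k\cdot6L+d\cdot2\cdot4\cdot2L)\,|I|\le28dL|I|=:\Omega .$$
Apply the corollary with parameter $\delta/(56dT)$. Its tolls also contribute at most $\delta L|I|/(2T)$, and we call its paths *detours*.

Summing over the $T$ iterations proves Lemma 2(a).

From now on, $v'$ and $\Delta$ refer to the sum of both parts. Apply (5) to the new lengths. Since $\ell\le\psi_i$, an entry for gate $g$ has distance $d_h\le2v_g'$ in the sense of Corollary 6. Consequently:

> If $2v'_g$ is at most the radius of the entry, then the entry has detours, and each has $\psi_i$-length at most $2\rho\cdot2S\cdot2v'_g=S'v'_g$. $\qquad(8)$

### 5.3 Repairing a Draft

Call a gate or option *stable* if $\Delta\le\eta v$. Each open request independently draws a draft. If $v_A>2L$ or $\Delta_A>\theta$, the attempt fails. Otherwise we apply the following rule to each top gate.

**Procedure Repair$(g)$.**

- If $g$ is unstable, or the option drawn at $g$ is unstable, replace the whole walk below $g$ by a uniformly random detour from the entry of this occurrence.
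- Otherwise, if $g$ has level 0, keep its edge.
- Otherwise, repair the children of the drawn option.

The required detours exist by (8). Indeed, a top gate has $v_g'\le v_A+\Delta_A\le3L$. Any other gate that is reached is a child of a stable option $a$, and so has $v'_g\le2v_a$.

The union $Y_i$ of the repaired walks is connected and meets all pins. The request is served if $\psi_i(Y_i)\le(1+\epsilon)L$. Lengths only increase, so this bound then also holds for the original lengths.

To estimate the detours, define the *charge* $C_g$ as the sum of $S'v'_{g'}$ over all occurrences $g'$ at which Repair$(g)$ calls for a detour. This random variable depends only on the options drawn at and below $g$.

**LEMMA 8.** $\mathbb E\,C_g\le\Lambda\Delta_g$ *for every gate $g$.*

**PROOF.** Put $\Lambda_j:=2S'\beta^j/\eta\le\Lambda$. We prove $\mathbb EC_g\le\Lambda_j\Delta_g$ by induction on the level $j$.

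If $g$ is unstable, then $v'_g\le2\Delta_g/\eta$, so $C_g=S'v'_g\le\Lambda_0\Delta_g$. If $g$ is stable and $j=0$, then $C_g=0$.

Let $g$ be stable with $j\ge1$, and condition on the drawn option $a$. If $a$ is unstable, then
$$C_g=S'v_g'\le2S'v_g\le2S'v_a=\Lambda_0\,\eta v_a .$$
If $a$ is stable, the induction hypothesis bounds the expected charge by $\Lambda_{j-1}\Delta_a$. In both cases the conditional expectation is at most $\Lambda_{j-1}\min\{\Delta_a,\eta v_a\}$. Lemma 7 now gives $\mathbb EC_g\le\Lambda_{j-1}\beta\Delta_g=\Lambda_j\Delta_g$. □

The detour factor $S'$ thus enters the bound only once, and each level loses only the factor $\beta$.

### 5.4 Progress and Congestion

Call an iteration *quiet* for an open request $i$ if $F_i'-F_i\le\kappa L$. This is determined before the draft is drawn. While $i$ is open, $F_i$ lies in $[-\xi L,L]$. Hence $i$ takes part in at most $1+2/\kappa$ iterations that are not quiet.

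In a quiet iteration, (7) gives $\mathbb E\min\{\Delta_A,\theta\}\le2\kappa L$. Let $C$ be the sum of the charges of the top gates if $\Delta_A\le\theta$, and zero otherwise. By Lemma 8, $\mathbb EC\le2\Lambda\kappa L\le\xi L$. By Markov's inequality, each of the events
$$\Delta_A>\theta,\qquad C>4\xi L,\qquad X-\mathrm{opt}_i>12\xi L$$
has probability at most $1/4$. For the first we use $\kappa L\le\theta/8$. For the last we use (6) and $X\ge\mathrm{opt}_i$.

If none of these events occurs, then $v_A\le X\le2L$, so the draft is repaired, and
$$\psi_i(Y_i)\le X+C\le(1+16\xi)L=(1+\epsilon)L .$$
Every quiet iteration therefore serves $i$ with probability at least $1/4$, whatever happened before. By the choice of $T$, with high probability every request is either served or reaches $\mathrm{opt}_i>L$. This proves Lemma 2(b).

A crowded edge has toll $2\rho\ell_e\ge\psi_i(e)$, so its gates are unstable. Hence all edges that Repair keeps are uncrowded. Each occurrence of a gate uses at most one detour from its entry, so Corollary 6 bounds the expected number of detours through an edge. Given the tolls and lists of an iteration, the expected number of subgraphs $Y_i$ containing $e$ is therefore at most
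$$\frac{8\rho Tb_e}{\delta}+O\Big(\frac{SdTb_e\log n}{\delta}\Big).$$
The requests are sampled independently, so by Chernoff's bound the actual number is of the same order with high probability. Summing over the $T=(\rho\log n/\epsilon)^{O(1)}$ iterations proves (c).

Each iteration takes polylogarithmic time. This completes the proof of Lemma 2, and with it the proof of Theorem 4. □

## 6. CONCLUSION

With unrestricted Steiner trees, polynomially bounded integer data and few wire types of small spread, fractional global routing can be approximated in polylogarithmic parallel time. The ratio is $1+\epsilon$ for nets with logarithmically many pins, and $2+\epsilon$ if larger nets with single-vertex pins are present. The overload that frozen prices can cause is controlled by raising prices within each phase, by only an $\epsilon$ fraction of their total.

The result is theoretical. The exponents are large, we have not analysed finite precision, and we report no experiments. Restricted families of trees given by an arbitrary oracle, which [16] permits, are not covered. Natural next steps are to reduce the work to that of the sequential algorithms and to improve the factor 2 for large nets.
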